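# Optimal validation of the orders of a multivariate asymmetric power GARCH model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how precisely $n$ observations can validate the orders of a multivariate asymmetric power GARCH model with known powers, against all alternatives with $N=n^a$ lags, $0<a<1$. In the $\ell^1$ distance between ARCH$(\infty)$ coefficients, the optimal separation rate is $n^{-1/2}+N^{1/2}n^{-1/\min(\kappa,2)}$, up to a subpolynomial factor in the second term. Here $\kappa$ is the tail index of the power transformed returns. When $\kappa<2$, polynomially many lags can therefore be checked at the parametric rate. The rate is attained by inverting a new portmanteau statistic. The resulting confidence set is valid in finite samples, without stationarity, and its size adapts to $\kappa$. We also give a misspecified model whose squared residuals are uncorrelated at every lag.

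## 1. Introduction

Models with constant conditional correlations (CCC) are a standard way to describe volatility spillovers between financial series. Boubacar Maïnassara, Kadmiri and Saussereau (2022) introduced a version with leverage effects and one power $\delta_i>0$ per component. For a $d$-dimensional process $(\varepsilon_t)$, put $Z_{i,t}=|\varepsilon_{i,t}|^{\delta_i}$ and
$$Y_t=\big((\varepsilon_{1,t}^+)^{\delta_1},\dots,(\varepsilon_{d,t}^+)^{\delta_d},(\varepsilon_{1,t}^-)^{\delta_1},\dots,(\varepsilon_{d,t}^-)^{\delta_d}\big)'.$$
Their CCC-APGARCH$(p,q)$ model can be written
$$\varepsilon_{i,t}=m_{i,t}^{1/\delta_i}\eta_{i,t},\qquad m_t=\omega+\sum_{k=1}^qA_kY_{t-k}+\sum_{k=1}^pB_km_{t-k}.\tag{1.1}$$
The vector $\omega$ is strictly positive, and the matrices $A_k=(A_k^+,A_k^-)$ and $B_k$ are nonnegative. The vectors $\eta_t$ are iid, with possibly correlated components. We normalize them by $\mathbb E|\eta_{i,t}|^{\delta_i}=1$, which rescales the coefficients and leaves the orders unchanged.

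Once such a model is fitted, its orders have to be checked. The usual tool is a portmanteau test on finitely many autocovariances of the squared residuals (Li and Mak, 1994; Ling and Li, 1997; Carbon and Francq, 2011). Boubacar Maïnassara, Kadmiri and Saussereau (2024), hereafter BKS, derive its null distribution for (1.1) and propose it for validating $(p,q)$. A null distribution, however, does not say how wrong an accepted model can be. In Section 4 we show that all these autocovariances can vanish while the orders are wrong.

Earlier work addresses parts of this question. Specification tests of Cramér–von Mises or spectral type are studied by Leucht, Kreiss and Neumann (2015), Cavaliere, Perera and Rahbek (2024) and Tao, Jiang and Shao (2026). Nonnegativity of the coefficients is exploited by Lee and King (1993), by Hong (1997) for a homoscedastic null and many lags, and by Francq and Zakoïan (2009) for finitely many additional coefficients. Guay, Guerre and Lazarová (2013) give rate-optimal tests of white noise. To our knowledge, no optimal rate is known for a GARCH null against alternatives of growing order.

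We find this rate. Let $\kappa$ be the tail index of $Y_t$, and allow the alternatives $N=\lfloor n^a\rfloor$ lags. The smallest total error in the coefficients that can be detected uniformly is
$$n^{-1/2}+r_n(\kappa),\qquad r_n(\kappa)=N^{1/2}\,n^{-1/\min(\kappa,2)},\tag{1.2}$$
up to an arbitrarily small power of $n$ in the second term. There are three regimes.

| Tail index | Optimal rate | Rate exactly $n^{-1/2}$ |
|---|---|---|
| $\kappa\ge2$ | $(N/n)^{1/2}$ | for no $a>0$ |
| $1<\kappa<2$ | $n^{-1/2}+N^{1/2}n^{-1/\kappa}$ | for $a<2/\kappa-1$, not for $a>2/\kappa-1$ |
| $\kappa\le1$ | $n^{-1/2}$ | for every $a<1$ |

For instance, take $\delta_i=2$ and returns with tail index $3$, so that $\kappa=3/2$. Then nearly $n^{1/3}$ lags can be validated at the rate of a single parameter.

Heavy tails thus make validation easier. They are known to speed up estimation for linear processes (Davis and Resnick, 1986), whereas they slow down the sample autocorrelations of GARCH processes (Basrak, Davis and Mikosch, 2002). Francq and Zakoïan (2007) noted that the information on a zero GARCH coefficient may be infinite. Our construction borrows test inversion from Anderson and Rubin (1949), self-weighting from Ling (2007), and a classical form of martingale self-normalization (see de la Peña, Lai and Shao, 2009).

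Section 2 gives the assumptions and the alternatives. Section 3 defines the statistic and states the main results. Section 4 contains the example, and Section 5 the proofs.

## 2. ARCH$(\infty)$ representation and assumptions

The dimension $d$ is fixed and the powers are known. For a vector or a matrix, $|\cdot|$ is the sum of the absolute values of the entries.

### 2.1. The model and its tail index

We use the following assumptions on (1.1).

**B1**: The top Lyapunov exponent is negative, and $(\varepsilon_t)$ is the strictly stationary non-anticipative solution.

**B2**: The entries of $A_1$ are strictly positive.

**B3**: Each $\eta_{i,t}$ takes both signs with positive probability, and $\operatorname{Var}|\eta_{i,t}|^{\delta_i}\le\sigma^2$ for a known $\sigma$.

**B4**: $\eta_t$ has a density. For all $\lambda\in\mathbb R^d$, the Hellinger distance between the laws of $\eta_t$ and $(e^{\lambda_i}\eta_{i,t})_{i\le d}$ is at most $C|\lambda|$.

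**B5**: The tail index $\kappa=\sup\{s>0:\mathbb E|Y_t|^s<\infty\}$ is finite.

Assumption B2 follows from the interior point assumption of BKS. Assumption B4 holds when the Fisher information for the scales is finite, as for Gaussian and Student laws. Assumption B5 holds when some $\eta_{i,t}$ is unbounded, because $m_{i,t+1}\ge c|\eta_{i,t}|^{\delta_i}m_{i,t}$.

Under B1 we have $\kappa>0$ and
$$m_t=\Psi_0^0+\sum_{k\ge1}\Psi_k^0Y_{t-k},\qquad \sum_{k\ge1}\Psi_k^0z^k=\mathcal B(z)^{-1}\sum_{k=1}^qA_kz^k,\tag{2.1}$$
where $\mathcal B(z)=I-\sum_kB_kz^k$. The $\Psi_k^0$ are nonnegative and decay geometrically (Boubacar Maïnassara et al., 2022, Section 2).

### 2.2. The alternatives

Fix $a\in(0,1)$ and put $N=\lfloor n^a\rfloor$ and $K=\lceil\log^2n\rceil$. We take $n$ so large that $12K\le N\le n/24$.

A *filter* is a nonnegative array $\psi=(\Psi_0,\dots,\Psi_N)$ with $\|\psi\|:=\sum_{k=0}^N|\Psi_k|\le n$. It defines
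$$m_t(\psi)=\Psi_0+\sum_{k=1}^N\Psi_kY_{t-k}.$$
Let $\mathcal F_t=\sigma(\varepsilon_1,\dots,\varepsilon_t)$. We denote by $\mathcal P_n(\psi)$ the set of all laws of $(\varepsilon_1,\dots,\varepsilon_n)$ such that, for $i\le d$ and $N<t\le n$,
$$\mathbb E(Z_{i,t}\mid\mathcal F_{t-1})=m_{i,t}(\psi),\qquad \operatorname{Var}(Z_{i,t}\mid\mathcal F_{t-1})\le\sigma^2m_{i,t}^2(\psi).$$
These laws may be explosive, and may have dependent innovations or varying correlations. Under (1.1), we write $\psi^0=(\Psi_0^0,\dots,\Psi_N^0)$.

Fix the orders $(p,q)$ to be checked. Let $\Theta$ be a compact set of coefficients of these orders such that $\det\mathcal B(z)\neq0$ for $|z|\le1$. Let $\psi(\theta)$ be the expansion (2.1) for $\theta$, truncated at lag $N$. The misspecification of a filter is
$$\mathcal D(\psi)=\min_{\theta\in\Theta}\|\psi-\psi(\theta)\|.$$

## 3. Diagnostic checking with a new portmanteau statistic

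The null hypothesis is
$$\mathcal H_0:\ (\varepsilon_t)\text{ follows (1.1) with coefficients in }\Theta,\text{ and B1–B5 hold.}$$

### 3.1. The statistic and its validity

Put $T=\{t:n/2<t\le n\}$, $\mathcal U=\{1,2,4,\dots,2^K\}$ and
$$w_t^{(r)}=\Big(1+\sum_{k=1}^re^{-k^{1/4}}|Y_{t-k}|\Big)^{-1}.$$
We correlate the residuals $Z_{i,t}-m_{i,t}(\psi)$, $t\in T$, with three families of predictable instruments $g_t$.

**(F1) Short lags.** Let $z_t=w_t^{(6K)}(1,Y_{t-1}',\dots,Y_{t-6K}')'$. Let $\hat J$ be $n^{-1}I$ plus the average of $z_tz_t'$ over $6K<t\le n/2$, and put $\hat\gamma_\ell=(\hat J^{-1})_{\ell\ell}$. For $\ell\le1+12dK$, take
$$g_t=(n\hat\gamma_\ell)^{-1/2}\,w_t^{(6K)}\,(\hat J^{-1}z_t)_\ell.$$

**(F2) Long lags.** Let $j\le2d$, $u,x\in\mathcal U$, and $L\in\{3K,6K,12K,\dots\}$ with $2L<N$. With $\phi(y)=\min\{(y-1)^+,1\}$, put
$$f_s=\phi(Y_{j,s}/u)\Big\{1-\phi\Big(\max_{|r-s|\le K}|Y_r|/x\Big)\Big\}.$$
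Define the integer intervals $I_b=(bL,(b+1)L]$ and $I_b'=((b+2)L,(b+5)L]$. Summing over the $b$ with $I_b\subset(n/2,3n/4]$, take
$$g_t=w_t^{(K)}\sum_bF_b\{\mathbf 1_{I_b'}(t)-\mathbf 1_{I_b'}(t-4N)\},\qquad F_b=\sum_{s\in I_b}(f_s-f_{s-4N}).$$
This compares the residuals that follow a large shock with those of a control period.

**(F3) Intermediate lags.** For $j\le2d$, $u\in\mathcal U$ and $K<k\le6K$, take in equation $i$
$$g_t=\mathbf 1\{Y_{j,t-k}>u\}/\{1+m_{i,t}(\psi)\}.$$

Number the instruments $g_{\ell,t}$, beginning with (F1) in its given order. Their number is at most a power of $\log n$. With $\Phi(v)=(e+v)\log^2(e+v)$, set
$$M_{i\ell}(\psi)=\sum_{t\in T}g_{\ell,t}\{Z_{i,t}-m_{i,t}(\psi)\},\qquad V_{i\ell}(\psi)=\sum_{t\in T}g_{\ell,t}^2m_{i,t}^2(\psi),$$
$$Q_n(\psi)=\sum_{i=1}^d\sum_\ell\frac{M_{i\ell}^2(\psi)}{\ell^2\,\Phi(V_{i\ell}(\psi))},\qquad \mathcal C_n=\{\psi:Q_n(\psi)\le2d\sigma^2/\alpha\}.$$
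Neither the orders nor $\kappa$ enter these definitions.

**Theorem 3.1.** *Let $\alpha\in(0,1)$. For every filter $\psi$ and every $P\in\mathcal P_n(\psi)$, we have $P(\psi\in\mathcal C_n)\ge1-\alpha$. Under (1.1), with any orders, and B1–B5, we have $\liminf_n\mathbb P(\psi^0\in\mathcal C_n)\ge1-\alpha$.*

The proof is given in Section 5.2.

### 3.2. The optimal rate

Our main result bounds the size of the confidence set. The supremum of the empty set is taken to be zero.

**Theorem 3.2.** *Assume (1.1), with any orders, and B1–B5. For all $\chi>0$ and $\epsilon>0$,*
$$\sup\{\|\psi-\psi^0\|:Q_n(\psi)\le\chi\}=\mathrm O_{\mathbb P}\big(n^{-1/2}+n^\epsilon r_n(\kappa)\big).$$

The proof is given in Section 5.3.

**Remark 3.1.** The quantity $\overline{\mathcal D}_n=\sup_{\psi\in\mathcal C_n}\mathcal D(\psi)$ is an upper confidence bound for the misspecification, valid over all the classes $\mathcal P_n(\psi)$. Under $\mathcal H_0$ it has the order given in Theorem 3.2, whatever the unknown $\kappa$. A small value is therefore positive evidence for the chosen orders.

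The next result shows that no procedure does better, even against stationary alternatives of the form (1.1) with a known innovation law.

**Theorem 3.3.** *Assume (1.1) and B1–B5, and let $P_n^0$ be the law of the sample. Let $\rho_n=o\big(n^{-1/2}+n^{-\epsilon}r_n(\kappa)\big)$ for some $\epsilon>0$. For large $n$ there is a strictly stationary CCC-APGARCH$(0,N)$ process with the same innovation law, whose filter $\psi^1$ and sample law $P_n^1\in\mathcal P_n(\psi^1)$ satisfy*
$$\|\psi^1-\psi^0\|>\rho_n,\qquad \|P_n^1-P_n^0\|_{TV}\to0.$$
*If moreover $\mathcal H_0$ holds and $\Psi_k^0\ne0$ for infinitely many $k$, we can arrange that $\mathcal D(\psi^1)>\rho_n$. The condition on the $\Psi_k^0$ is not needed when $\rho_n=o(n^{-\epsilon}r_n(\kappa))$.*

The proof is given in Section 5.4. The condition on the $\Psi_k^0$ holds at every interior parameter when $p\ge1$.

**Corollary 3.1.** *Fix $\kappa_0\in(0,\infty]$. Let $\rho_n\to0$ satisfy $n^{-1/2}+n^\epsilon r_n(\kappa_0)=o(\rho_n)$ for some $\epsilon>0$. Reject the orders $(p,q)$ when $\mathcal C_n$ is empty or $\overline{\mathcal D}_n>\rho_n$.*

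*(a) At every law in $\mathcal H_0$ with $\kappa\le\kappa_0$, the asymptotic level is at most $\alpha$.*

*(b) The power is at least $1-\alpha$ at every $P\in\mathcal P_n(\psi)$ with $\mathcal D(\psi)>\rho_n$.*

*(c) The power tends to one at every process (1.1) that satisfies B1–B5 and whose expansion (2.1) is not that of an element of $\Theta$.*

*Conversely, in the setting of the second part of Theorem 3.3, any test of asymptotic level $\alpha$ at $P_n^0$ has power at most $\alpha+o(1)$ at $P_n^1$.*

The proof is given in Section 5.5. This is the precise sense in which (1.2) is the optimal separation rate.

**Remark 3.2.** These results concern rates. The critical value comes from Markov's inequality and is conservative, and we do not study the numerical computation of $\overline{\mathcal D}_n$. Unknown powers are not covered. The exact subpolynomial factor in the second term of (1.2) is left open.

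## 4. A misspecification with uncorrelated squared residuals

Remark 3.2 of BKS deduces consistency of their test from the assertion that misspecification makes some squared residual autocovariance nonzero. The assertion fails, even within the class (1.1).

Take $d=3$, $\delta_i=2$ and $\eta_t\sim\mathcal N(0,I_3)$. Put $\mathbf 1=(1,1,1)'$, $v=(1,-1,0)'$, $\lambda=1/100$, $A=\lambda(I+\mathbf 1\mathbf 1')$ and $B=\lambda\mathbf 1\mathbf 1'$. With $s_t=\operatorname{sign}\varepsilon_{3,t}$, let
$$m_t=\mathbf 1+B\mathbf 1+AZ_{t-1}+BAZ_{t-2}+\lambda^2v\,s_{t-2}Z_{3,t-2}+B^2m_{t-2}.$$
Since $BA=4\lambda^2\mathbf 1\mathbf 1'$, this is a CCC-APGARCH$(2,2)$ model. Its coefficients are small, so it is stationary with finite fourth moments. It has no $(1,1)$ representation with these powers. Indeed $\Psi_1^0$ treats the two signs alike and $\Psi_2^0$ does not, whereas a $(1,1)$ model has $\Psi_2^0=B_1\Psi_1^0$.

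Consider the $(1,1)$ volatility $h_t=\mathbf 1+AZ_{t-1}+Bh_{t-1}$, with correlation matrix $I_3$. As $Bv=0$, we have
$$m_t=h_t+\lambda^2v\,s_{t-2}Z_{3,t-2}.$$
Let $\mathcal G$ be generated by all absolute values and all signs of the observations before $t$, except $s_{t-2}$. The sign $s_{t-2}$ does not enter $m_{t-1}$, so it is independent of $\mathcal G$. Hence $\mathbb E(Z_{i,t}/h_{i,t}\mid\mathcal G)=1$. *All autocovariances and cross-covariances of the squared residuals thus vanish at every nonzero lag.*

This $(1,1)$ parameter also solves the population quasi-likelihood equations. The correlation scores are centred because the components of $\eta_t$ are independent. For a volatility parameter, the expected score is
$$-\lambda^2\,\mathbb E\big[s_{t-2}Z_{3,t-2}\big(h_{1,t}^{-2}\partial h_{1,t}-h_{2,t}^{-2}\partial h_{2,t}\big)\big].$$
The only part of $\partial h_t$ that is not $\mathcal G$-measurable is $B(\partial A_1)Y_{t-2}$, whose coordinates are equal. The expected score is therefore a multiple of $\mathbb E[Z_{3,t-2}^2(h_{1,t}^{-2}-h_{2,t}^{-2})]$. This is zero, because the law of the process is invariant under $(\varepsilon_1,\varepsilon_2,\varepsilon_3)\mapsto(\varepsilon_2,\varepsilon_1,-\varepsilon_3)$.

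## 5. Appendix: Proofs of the main results

The constants $c,C>0$ and $\varrho\in(0,1)$ may change from line to line. We write w.h.p. for "with probability tending to one". We write $\xi\prec y$ if, for all $\epsilon,A>0$ and large $n$, $\mathbb P(|\xi|>n^\epsilon y)\le n^{-A}$, uniformly in any indices. Put $r_n=r_n(\kappa)$ and $\beta=(1/\kappa-1)^+$, so that $n^\beta r_n\le n^{(a-1)/2}$.

### 5.1. Preliminaries

Assume B1–B5. Write $Y_t=\Xi_tm_t$, where the $2d\times d$ matrix $\Xi_t$ is a function of $\eta_t$. Set $A_k=0$ for $k>q$ and $B_k=0$ for $k>p$, and define
$$\Pi_{r,r}=I,\qquad \Pi_{t,r}=\sum_{k=1}^{t-r}(A_k\Xi_{t-k}+B_k)\Pi_{t-k,r}.$$
This is a sum of nonnegative products over the decreasing paths from $t$ to $r$. It depends only on $\eta_r,\dots,\eta_{t-1}$, and $\Pi_{t,r}\ge\Pi_{t,s}\Pi_{s,r}$ entrywise. The stationary solution is $m_t=\sum_{k\ge0}\Pi_{t,t-k}\omega$.

For iid integrable matrices with a negative top Lyapunov exponent, some fractional moment of the product decays geometrically (Francq and Zakoïan, 2019, Section 2.2). Applied to the Markov representation of (1.1), this gives
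$$\mathbb E|\Pi_{k,0}|^s\le C\varrho^k\tag{5.1}$$
for some $s=s_0\in(0,1)$, which we take below $\kappa$. By (2.1) and B2, $|m_t|$ and $|Y_t|$ have the same finite moments. Since $|\Pi_{k,0}|\le C|m_k|$, Hölder's inequality extends (5.1) to every $s<\kappa$.

Put $m_t^{[k]}=\sum_{l\le k}\Pi_{t,t-l}\omega$ and $Y_t^{[k]}=\Xi_tm_t^{[k]}$. Then $Y_t^{[k]}$ depends only on $\eta_{t-k},\dots,\eta_t$, we have $Y_t^{[k]}\le Y_t$, and $\mathbb E|Y_t-Y_t^{[k]}|^{s_0}\le C\varrho^k$.

Let $\tilde Y_t=Y_t^{[K]}$. Let $\psi^*$ agree with $\psi^0$ up to lag $K$ and vanish beyond. By Markov's inequality, w.h.p. and for all $|t|\le2n$,
$$|Y_t|+|m_t|\le n^C,\qquad |Y_t-\tilde Y_t|+|m_t-m_t(\psi^*)|+|m_t-m_t(\psi^0)|\le e^{-cK}.\tag{5.2}$$
Since $e^{-cK}$ is smaller than any power of $n$, we may replace $Y$ by $\tilde Y$ in any statistic whose Lipschitz constant on this range is a power of $n$.

**Lemma 5.1.** *Every coordinate $X$ of $m_0$ or $Y_0$ satisfies $\mathbb P(X>x)=x^{-\kappa+o(1)}$ as $x\to\infty$.*

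*Proof.* The upper bound is Markov's inequality. Fix $s>\kappa$. There are arbitrarily large $x$ with $\mathbb P(|m_0|>x)\ge x^{-s}$. By (5.1), $\mathbb P(|m_0-m_0^{[k]}|>1)\le x^{-s}/2$ for some $k\le C\log x$. A union bound then gives $l\le k$ and an entry of $\Pi_{l,0}$ that exceeds $cx/\log x$ with probability at least $cx^{-s}/\log x$.

By B2 and B4, all entries of $\Pi_{1,0}$ exceed a positive constant with positive probability. Multiply on both sides by such independent factors. We find that all entries of $\Pi_{l+2,0}$ exceed $y=cx/\log x$ with probability at least $\pi_1=cx^{-s}/\log x$.

Concatenating $r$ independent blocks gives $\mathbb P(m_{i,0}\ge cy^r)\ge\pi_1^r$ for all $r$. Hence
$$\liminf_{z\to\infty}\frac{\log\mathbb P(m_{i,0}>z)}{\log z}\ge\frac{\log\pi_1}{\log y},$$
and the right side tends to $-s$ as $x\to\infty$. Finally, each coordinate of $Y_0$ is some $m_{i,0}$ times an independent factor that is positive with positive probability. $\Box$

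The next lemma is a simple form of a known bound (Jacod and Shiryaev, 2003, Chapter V). We use $H^2(P,P')=1-\int\sqrt{dP\,dP'}$.

**Lemma 5.2.** *Let $P$ and $P'$ be laws of a finite sequence with the same initial law. Let $H_t$ be the Hellinger distance between their $t$-th transition kernels, as a function of the past. For $0<y<1$,*
$$\|P-P'\|_{TV}\le2\sqrt{2y}+P\Big(\sum_tH_t^2>y\Big).$$

*Proof.* Let $P''$ use the kernel of $P'$ at step $t$ if $\sum_{r\le t}H_r^2\le y$, and that of $P$ otherwise. Backward induction with $(1-x)(1-x')\ge1-x-x'$ gives $H^2(P,P'')\le y$. Hence $\|P-P''\|_{TV}\le\sqrt{2y}$. The laws $P'$ and $P''$ agree on $\{\sum H_t^2\le y\}$, so $\|P'-P''\|_{TV}\le P''(\sum H_t^2>y)$. The claim follows. $\Box$

By B4, two kernels of the form (1.1), with vectors $m$ and $m'$, satisfy
$$H^2\le C\sum_i\log^2(m_i'/m_i).\tag{5.3}$$

The following lemma is the source of the parametric rate. It shows that, when $\kappa<2$, a coefficient is better determined the more distant its lag, even if all other coefficients are unknown.

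**Lemma 5.3.** *The matrix $J=\mathbb Ez_tz_t'$ is invertible. Put $\gamma_\ell=(J^{-1})_{\ell\ell}$ and $\Gamma_n=\sum_\ell\ell\gamma_\ell^{1/2}$. Then $\Gamma_n\le K^C$, and $\Gamma_n\le C$ if $\kappa<2$.*

*Proof.* Let $W=1+\sum_{r\ge1}e^{-r^{1/4}}|Y_{-r}|$, which is almost surely finite. For a real vector $v$, put
$$\xi=v_0+\sum_{k\le6K}\sum_jv_{kj}Y_{j,-k},\qquad \|v\|_*^2=\mathbb E(\xi/W)^2\le v'Jv.$$
We first prove
$$|v_{kj}|\le e_k\|v\|_*,\tag{5.4}$$
with $e_k=C\sqrt k$ in general, and $e_k=Ce^{-ck^{1/4}}$ when $\kappa<2$.

Suppose $Y_j=(\varepsilon_i^+)^{\delta_i}$; the other sign is identical. Choose $c_1,\pi_0>0$ with $\mathbb P((\eta_{i,0}^+)^{\delta_i}\ge c_1)\ge4\pi_0$. Choose $C_1$ with $\mathbb P(W>C_1-1)\le\pi_0/2$. Let
$$\mathcal G=\sigma(\eta_t,t<-k),\qquad \Omega_k=\{\mathbb P(W>C_1\mid\mathcal G)\le\pi_0\}.$$
Markov's inequality gives $\mathbb P(\Omega_k)\ge1/2$.

The variable $W'=1+\sum_{r\le k}e^{-r^{1/4}}|Y_{-r}^{[k-r]}|$ is independent of $\mathcal G$. It satisfies $W'\le W$ and $\mathbb E(W-W')^{s_0}\le Ce^{-c_2k^{1/4}}$. Outside $\Omega_k$ we have $\mathbb P(W-W'>1\mid\mathcal G)>\pi_0/2$. Therefore
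$$\mathbb P(\Omega_k^c)\le Ce^{-c_2k^{1/4}}.\tag{5.5}$$

On $\Omega_k$, let $P$ be the law of $(\varepsilon_{-k},\dots,\varepsilon_{-1})$ given $\mathcal G$. Let the map $\mathcal S$ multiply $\varepsilon_{i,-k}$ by $(1+\lambda)^{1/\delta_i}$ and fix all other observations, where $\lambda=c/\sqrt k\le1$. The coefficients in (2.1) are nonnegative. So the kernels of $P$ and $P\circ\mathcal S^{-1}$ use vectors $m$ whose coordinates differ by a factor at most $1+\lambda$. By (5.3) and Lemma 5.2, $\|P-P\circ\mathcal S^{-1}\|_{TV}\le\pi_0$ if $c$ is small.

The event $\mathcal A=\{Y_{j,-k}\ge c_1m_{i,-k},\,W\le C_1\}$ has $P(\mathcal A)\ge3\pi_0$. On $\mathcal A$, the map $\mathcal S$ changes $\xi$ by $\lambda v_{kj}Y_{j,-k}$ and at most doubles $W$. Thus $\mathcal A\subset\mathcal E\cup\mathcal S^{-1}\mathcal E$, where
$$\mathcal E=\{|\xi|\ge\lambda c_1|v_{kj}|m_{i,-k}/2,\ W\le2C_1\}.$$
It follows that $3\pi_0\le2P(\mathcal E)+\pi_0$, so $P(\mathcal E)\ge\pi_0$ and
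$$\|v\|_*^2\ge ck^{-1}v_{kj}^2\,\mathbb E\big[m_{i,-k}^2\mathbf 1_{\Omega_k}\big].$$
The last expectation is at least $\omega_i^2/2$. If $\kappa<s<2$, take $y=\exp\{c_2k^{1/4}/(2s)\}$. By Lemma 5.1 and (5.5), for large $k$ the expectation is at least $y^2\{y^{-s}-\mathbb P(\Omega_k^c)\}\ge y^{2-s}/2$. This proves (5.4).

For the intercept, (5.4) gives $|v_0|\le|\xi|+\|v\|_*\sum_{k\le6K}e_k|Y_{-k}|$. Each of the three inequalities
$$|\xi|\le2W\|v\|_*,\qquad W\le C,\qquad \sum_{k\le6K}e_k|Y_{-k}|\le C\Big(\sum_{k\le6K}e_k^{s_0}\Big)^{1/s_0}$$
holds with probability at least $3/4$, so they can hold together. Hence $|v_0|\le K^C\|v\|_*$, and $|v_0|\le C\|v\|_*$ when $\kappa<2$.

Thus $J$ is invertible. The bounds on $\Gamma_n$ follow, since $\gamma_\ell=\sup_vv_\ell^2/v'Jv$ and the coordinates of lag $k$ have $\ell\le1+2dk$. $\Box$

**Lemma 5.4.** *Consider at most $n$ variables $\xi_l$, bounded by $n^C$. Suppose that each is a function of a set of innovations, and that each set meets at most $n^{o(1)}$ others. If $\xi_l\prec y$ with $y\ge1$, then*
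$$\sum_l(\xi_l-\mathbb E\xi_l)\prec\Big(\sum_l\mathbb E\xi_l^2\Big)^{1/2}+y.$$

*Proof.* A greedy colouring splits the variables into $n^{o(1)}$ families of independent variables. For fixed $r\ge2$ and large $n$, we have $\mathbb E|\xi_l|^r\le(n^\epsilon y)^{r-2}\mathbb E\xi_l^2+n^{-1}$. By Rosenthal's inequality, each family has a centred sum with $L^r$ norm at most $C_r\{(\sum\mathbb E\xi_l^2)^{1/2}+n^\epsilon y\}$. Apply Markov's inequality with $r$ large. $\Box$

### 5.2. Proof of Theorem 3.1

Fix $i$ and $\ell$. Let $M_t$ and $V_t$ be the partial sums of $M_{i\ell}(\psi)$ and $V_{i\ell}(\psi)$. As $V_t$ is predictable and $\Phi$ is increasing,
$$\mathbb E\Big[\frac{M_t^2}{\Phi(V_t)}\Bigm|\mathcal F_{t-1}\Big]\le\frac{M_{t-1}^2}{\Phi(V_{t-1})}+\sigma^2\int_{V_{t-1}}^{V_t}\frac{dv}{\Phi(v)}.$$
Since $\int_0^\infty dv/\Phi(v)=1$, we get $\mathbb EQ_n(\psi)\le d\sigma^2\pi^2/6<2d\sigma^2$. Markov's inequality gives the first claim.

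Under (1.1), let $Q_n^\circ$ be the statistic with $m_t$ in place of $m_t(\psi)$. The same argument, in the filtration of the innovations, gives $\mathbb EQ_n^\circ\le d\sigma^2\pi^2/6$. On the event (5.2), the statistic is an $n^C$-Lipschitz function of $(m_t)_{t\in T}$. Hence
$$Q_n(\psi^0)=Q_n^\circ+\mathrm o_{\mathbb P}(1),\qquad Q_n(\psi^*)=Q_n^\circ+\mathrm o_{\mathbb P}(1),\tag{5.6}$$
and the second claim follows. $\Box$

### 5.3. Proof of Theorem 3.2

The proof has four steps:

(i) short lags; (ii) long lags; (iii) intermediate lags when $\kappa<1$; (iv) conclusion.

By (5.6), we may enlarge $\chi$ and work on the event $Q_n(\psi^*)\le\chi$. We also work on (5.2). None of the events used below depends on $\psi$. Since $\|\psi^*-\psi^0\|\le C\varrho^K$, it suffices to bound $\psi-\psi^*$.

Let $Q_n(\psi)\le\chi$. Fix an equation $i$ and drop it from the notation. Index its coefficients by $\nu=(k,j)$, with regressors $X_{\nu,t}=Y_{j,t-k}$. The intercept has $k=0$ and $X_{\nu,t}=1$.

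Put $\Delta_\nu=\psi_\nu-\psi_\nu^*$. Let $D_1$, $D_2$ and $D_3$ be the sums of $|\Delta_\nu|$ over $k\le K$, $K<k\le6K$ and $k>6K$ respectively. Note that $\Delta_\nu\ge0$ for $k>K$.

For an instrument in (F1) or (F2), set
$$G_\nu=\sum_{t\in T}g_{\ell,t}X_{\nu,t},\qquad S_\nu=\Big(\sum_{t\in T}g_{\ell,t}^2X_{\nu,t}^2\Big)^{1/2}.$$
Then $M_\ell(\psi^*)-M_\ell(\psi)=\sum_\nu G_\nu\Delta_\nu$ and $|V_\ell^{1/2}(\psi)-V_\ell^{1/2}(\psi^*)|\le\sum_\nu S_\nu|\Delta_\nu|$. All the $V_\ell$ are at most $n^C$, and $y\mapsto\Phi^{1/2}(y^2)$ has derivative at most $C\log n$ on this range. Therefore
$$\Big|\sum_\nu G_\nu\Delta_\nu\Big|\le C\ell\Big\{\Phi^{1/2}(V_\ell(\psi^*))+\log n\sum_\nu S_\nu|\Delta_\nu|\Big\}.\tag{5.7}$$

Let $\tau>0$ be small. Constants that multiply $\tau$ in an exponent do not depend on $\tau$.

**(i) Short lags**

We have $|z_t|\le e^{(6K)^{1/4}}=n^{o(1)}$. Let $\check J$ be the average of $z_tz_t'$ over $T$. Replacing $Y$ by $\tilde Y$ changes $J$ by at most $n^{o(1)}\varrho^K$. By (5.2) and Lemma 5.4, $|\hat J-J|+|\check J-J|\le n^{-1/3}$ w.h.p. Lemma 5.3 gives $|J^{-1}|\le n^{o(1)}$. Hence, w.h.p.,
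$$|\hat J^{-1}\check J-I|\le n^{-1/4},\qquad \check J\preceq2\hat J,\qquad \hat\gamma_\ell\le2\gamma_\ell.$$
By the Cauchy–Schwarz inequality, the instruments in (F1) satisfy
$$|g_{\ell,t}|\le n^{-1/2}w_t^{(6K)}(z_t'\hat J^{-1}z_t)^{1/2}\le n^{-1/2+o(1)}w_t^{(6K)}.$$
The geometric decay of $\Psi_k^0$ gives $w_t^{(6K)}m_t(\psi^*)\le C$. Thus
$$V_\ell(\psi^*)\le C(\hat J^{-1}\check J\hat J^{-1})_{\ell\ell}/\hat\gamma_\ell\le C.$$

Let $\Sigma=\sum_{t=1}^n|Y_t|$. Then $\Sigma\le n^{1+\beta+\tau/20}$ w.h.p., because $\mathbb E\Sigma^s\le Cn$ whenever $s\le1$ and $s<\kappa$. For $k\le6K$ we have $S_\nu\le n^{o(1)}$. For $k>6K$ we have $|G_\nu|+S_\nu\le n^{-1/2+o(1)}\Sigma$. If $\Delta_\le$ is the part of $\Delta$ with $k\le6K$, then
$$\sum_{\nu:\,k\le6K}G_\nu\Delta_\nu=\frac{\#T}{(n\hat\gamma_\ell)^{1/2}}(\hat J^{-1}\check J\Delta_\le)_\ell.$$
Substitution in (5.7) gives
$$|(\hat J^{-1}\check J\Delta_\le)_\ell|\le C\ell(\gamma_\ell/n)^{1/2}+n^{-1/2+o(1)}(D_1+D_2)+n^{-1+o(1)}\Sigma D_3.$$
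Summing over $\ell$, we obtain
$$D_1+D_2\le C\Gamma_nn^{-1/2}+n^{\beta+\tau/10}D_3.\tag{5.8}$$

**(ii) Long lags**

For the instruments in (F2), $G_\nu$ and $S_\nu$ are $n^C$-Lipschitz in the data. So we replace $Y$ by $\tilde Y$ throughout this step, and omit the tilde. The estimates of Lemma 5.1 remain valid at levels that are powers of $n$.

*Choice of the levels.* Take $u,x\in\mathcal U$ with
$$u\asymp n^{(1-\tau)/\kappa},\quad x\asymp un^{\tau/4}\quad(\kappa\le2);\qquad u\asymp n^\tau,\quad x\asymp n^{1/\kappa+\tau}\quad(\kappa>2).$$
Fix $j$ and $L$. Put $\varpi=\mathbb Ef_s$, $\mu_r=\mathbb E\min(|Y_0|,2x)^r$ and $\Lambda=x+(N\mu_2)^{1/2}$. We have
$$\mathbb P(Y_{j,0}\ge2u)-(2K+1)\mathbb P(|Y_0|>x)\le\varpi\le\mathbb P(Y_{j,0}>u),$$
so $\varpi=u^{-\kappa}n^{o(1)}$. Also $\mu_r\le x^{(r-\kappa)^+}n^{o(1)}$.

If $\kappa\le2$ and $\tau<1-a$, this gives $n\varpi=n^{\tau+o(1)}$ and $\Lambda\le2x$. If $\kappa>2$, it gives $n\varpi=n^{1-\kappa\tau+o(1)}$, while $\mu_1$ and $\mu_2$ are bounded. In both cases, for small $\tau$,
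$$n\varpi\ge1,\qquad \frac{\sqrt N}{u\sqrt{n\varpi}}\le n^{C\tau}r_n,\qquad \frac{\Lambda}{u\sqrt{n\varpi}}+\frac{\mu_1}u\le n^{-\tau/4+o(1)}.\tag{5.9}$$

*Truncation.* W.h.p., whenever $f_s>0$, we have $|Y_r|\le2x$ for all $1\le r\le n$ with $|r-s|\le11N$. If $\kappa>2$, this is because $\max_r|Y_r|\le2x$ w.h.p. If $\kappa\le2$, it holds for $|r-s|\le K$ by the definition of $f_s$. For the other $r$, the variables $Y_r$ and $Y_s$ are independent, and the failure probability is at most
$$CnN\,u^{-2\kappa}n^{o(1)}=n^{a-1+2\tau+o(1)}\to0.$$

For $k\le K$, put $U_t=w_t^{(K)}X_{\nu,t}$, which is at most $n^{o(1)}$, and $\Lambda_\nu=\sqrt N$. For $k>K$, put $U_t=w_t^{(K)}\min(X_{\nu,t},2x)$ and $\Lambda_\nu=\Lambda$. Let $R_b=\sum_{t\in I_b'}(U_t-U_{t+4N})$. Each $t$ lies in at most three of the $I_b'$. So, on the event just described,
$$G_\nu=\sum_bF_bR_b,\qquad S_\nu^2\le6\sum_bF_b^2\sum_{t\in I_b'}(U_t^2+U_{t+4N}^2).$$

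*Fluctuations.* The variable $f_s$ depends on the innovations with indices in $[s-2K,s+K]$. The variable $U_t$ depends on those in $[t-2K,t-1]\cup[t-k-K,t-k]$. Both $F_b$ and $R_b$ are centred, and $\mathbb EF_b^2\le CKL\varpi$. Lemma 5.4 gives
$$F_b\prec\sqrt{L\varpi}+1,\qquad R_b\prec\Lambda_\nu,\qquad \sum_{t\in I_b'}(U_t^2+U_{t+4N}^2)\prec\Lambda_\nu^2.$$
In particular, $\mathbb E(F_bR_b)^2\le n^{o(1)}L\varpi\Lambda_\nu^2$.

The product $F_bR_b$ depends on the innovations in five intervals of length at most $6L$. These intervals are translated by $L$ when $b$ increases by one. So each product shares innovations with a bounded number of others, and Lemma 5.4 applies to their sum. We bound $\sum_bF_b^2$ by Markov's inequality. For every $\epsilon'>0$ we find that, w.h.p. and for all $\nu$, $j$ and $L$,
$$\Big|G_\nu-\sum_b\mathbb EF_bR_b\Big|+S_\nu\le n^{\epsilon'}\Lambda_\nu\sqrt{n\varpi}.\tag{5.10}$$

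*Means.* Because $k\le N$, every pair that involves a shift by $4N$ is independent. Hence
$$\mathbb EF_bR_b=\sum_{s\in I_b}\sum_{t\in I_b'}\operatorname{Cov}(f_s,U_t).$$
Here $t-s>L\ge3K$. The covariance therefore vanishes unless $|t-k-s|\le2K$, and it always vanishes if $k\le K$. For $k>K$ it is at least $-\varpi\mu_1$.

Call $\nu=(k,j')$ a *target* if $j'=j$ and $2L<k\le4L$. For a target and $s\in I_b$, the time $t=s+k$ lies in $I_b'$, and $w_t^{(K)}$ is independent of $(f_s,Y_s)$. Since $f_s>0$ implies $Y_{j,s}>u$,
$$\mathbb Ef_sU_{s+k}\ge u\varpi\,\mathbb Ew_t^{(K)}\ge cu\varpi.$$
The blocks $I_b$ cover at least $n/5$ points. Combining this with (5.9) and (5.10), we get
$$|G_\nu|+S_\nu\le n^{C\tau}r_n\cdot n\varpi u\qquad(k\le K),$$
$$S_\nu\le n^{-2\tau/9}\cdot n\varpi u,\qquad G_\nu\ge\big(c\mathbf 1\{\nu\text{ is a target}\}-n^{-2\tau/9}\big)\,n\varpi u\qquad(k>K).$$

Insert these bounds in (5.7), using $\Delta_\nu\ge0$ for $k>K$ and $V_\ell^{1/2}(\psi^*)\le\sum_\nu\psi_\nu^*S_\nu$. Every $\nu$ with $k>6K$ is a target for one of the $\mathrm O(\log n)$ pairs $(j,L)$. Dividing by $n\varpi u$ and summing over these pairs gives
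$$D_3\le n^{C\tau}r_n(1+D_1)+n^{-\tau/5}(D_2+D_3).\tag{5.11}$$

**(iii) Intermediate lags when $\kappa<1$**

Keep $u\asymp n^{(1-\tau)/\kappa}$ and put $y=n^{2\tau/\kappa}$. For $\nu=(k,j)$ with $K<k\le6K$, let $T_\nu=\{t\in T:Y_{j,t-k}>u\}$. Lemmas 5.1 and 5.4, applied to $\tilde Y\le Y$, show that $\#T_\nu\ge n^{\tau/2}$ w.h.p.

Moreover, w.h.p., $Z_t\le y$ for all $t\in T_\nu$ and all these $\nu$. Indeed $\tilde Y_t$ and $\tilde Y_{t-k}$ are independent, so the probability of a failure on (5.2) is at most $Cn K(uy)^{-\kappa}n^{o(1)}=n^{-\tau+o(1)}$.

Suppose that $\psi_\nu u\ge4y$. Then $m_t(\psi)\ge4y$ on $T_\nu$. The corresponding instrument in (F3) has $M_\ell(\psi)\le-\#T_\nu/2$ and $V_\ell(\psi)\le\#T_\nu$. This forces $Q_n(\psi)\ge n^{\tau/3}$, a contradiction for large $n$. Hence
$$D_2\le CKy/u\le n^{C\tau}r_n.\tag{5.12}$$

**(iv) Conclusion**

If $\kappa\ge1$, then $\beta=0$. For small $\tau$, (5.11) gives $D_3\le2n^{C\tau}r_n+Cn^{-\tau/5}(D_1+D_2)$. Together with (5.8), this yields
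$$D_1+D_2+D_3\le C\Gamma_nn^{-1/2}+n^{C\tau}r_n.$$
By Lemma 5.3, $\Gamma_n$ is bounded when $\kappa<2$, and $\Gamma_nn^{-1/2}=o(r_n)$ when $\kappa\ge2$.

If $\kappa<1$, then (5.11) and (5.12) give $D_3\le n^{C\tau}r_n(1+D_1)$. Here $n^\beta r_n\le n^{a/2-1}$, so (5.8) gives
$$D_1+D_2+D_3\le Cn^{-1/2}+n^{a/2-1+C\tau}(1+D_1).$$
For small $\tau$, the sum is thus $\mathrm O(n^{-1/2})$.

In both cases, taking $C\tau\le\epsilon$ and summing over the $d$ equations proves the theorem. $\Box$

### 5.4. Proof of Theorem 3.3

We proceed in three steps:

(i) construction of the alternatives; (ii) stationarity; (iii) total variation.

**(i) Construction of the alternatives**

At least one of the following two cases occurs.

*Case A: $\rho_n=o(n^{-1/2})$.* Choose $\lambda_n=o(n^{-1/2})$ with $\rho_n=o(\lambda_n)$. Obtain $\psi^1$ from $\psi^0$ by adding $\lambda_n$ to a positive entry of some fixed $\Psi_{k_0}^0$, $k_0\ge1$. Then $\|\psi^1-\psi^0\|=\lambda_n$.

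For the second claim, take $k_0>2dp+q$. Let $\theta\in\Theta$ and $\Delta_k=\Psi_k(\theta)-\Psi_k^0$. Multiplying $\sum_{k\ge1}\Delta_kz^k$ by the determinants of the two polynomials $\mathcal B$ gives a polynomial of degree at most $2dp+q$. The product of these determinants has constant term one and bounded coefficients. Hence
$$|\Delta_{k_0}|\le C\sum_{1\le k<k_0}|\Delta_k|\le C\|\psi^1-\psi(\theta)\|.$$
Since $\lambda_n\le\|\psi^1-\psi(\theta)\|+|\Delta_{k_0}|$, we get $\mathcal D(\psi^1)\ge c\lambda_n$.

*Case B: $\rho_n=o(n^{-\epsilon}r_n)$.* For a small $\tau<\epsilon/2$, put
$$\lambda_n=n^{-\epsilon}r_n/N,\qquad x=n^{1/\kappa+\tau},\qquad \mu=\mathbb E\min(Y_{1,0},x).$$
Modify the first equation only, by setting
$$m_{1,t}(\psi^1)=m_{1,t}(\psi^0)+\lambda_n\sum_{N/2<k\le N}(Y_{1,t-k}-\mu).$$
The intercept changes by at most $N\lambda_n\mu\le r_nn^{\beta+\tau+o(1)}\to0$, so it stays bounded away from zero. We have $\|\psi^1-\psi^0\|\ge N\lambda_n/2$. The coefficients $\Psi_k(\theta)$ decay geometrically, uniformly on $\Theta$, so $\mathcal D(\psi^1)\ge N\lambda_n/2-C\varrho^N$. Both bounds exceed $\rho_n$ for large $n$.

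**(ii) Stationarity**

Write $\Psi_k^1=\Psi_k^0+E_k$ for $1\le k\le N$. There is $s\le1$ with $s<\kappa$ and $\sum_k|E_k|^s\to0$. This is clear in Case A. In Case B, take $s=1$ if $\kappa>1$. If $\kappa\le1$, then $N\lambda_n^s\le N^{1-s/2}n^{-s/\kappa}\to0$ for $s$ close to $\kappa$.

Define $\Pi_{t,r}^1$ like $\Pi_{t,r}$, with steps $\Psi_k^1\Xi_{t-k}$, $k\le N$. Split each path at the steps that use some $E_k$. The sums over the stretches between these steps are dominated by the matrices $\Pi$, and all the factors are independent. Thus, for large $n$, (5.1) gives
$$\sum_{k\ge0}2^{k/N}\mathbb E|\Pi_{k,0}^1|^s\le\sum_{l\ge0}\Big(\sum_{k\ge0}2^{k/N}\mathbb E|\Pi_{k,0}|^s\Big)^{l+1}\Big(2\,\mathbb E|\Xi_0|^s\sum_k|E_k|^s\Big)^l\le C.\tag{5.13}$$
Hence $m_t^1=\sum_k\Pi_{t,t-k}^1\Psi_0^1$ defines a strictly stationary process $\varepsilon^1$ with filter $\psi^1$, and $\mathbb E|Y_t^1|^s\le C$.

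**(iii) Total variation**

Let $\bar\varepsilon$ equal $\varepsilon$ up to time $-n$ and follow the filter $\psi^1$ afterwards. All three processes use the same innovations.

We first compare $\bar\varepsilon$ with $\varepsilon$. By Lemma 5.2 and (5.3), their sample laws are $o(1)$ apart if, under the law of $\varepsilon$,
$$\sum_{-n<t\le n}\sum_i\log^2\{m_{i,t}(\psi^1)/m_{i,t}\}=\mathrm o_{\mathbb P}(1).\tag{5.14}$$
By (5.2), we may replace $m_t$ by $m_t(\psi^0)$. In Case A the perturbed entry is positive, so each logarithm is $\mathrm O(\lambda_n)$ and (5.14) holds.

In Case B, w.h.p., $Y_{1,t}\le x$ for all $|t|\le2n$. Approximation by the $K$-dependent sequence $\tilde Y$ gives
$$\mathbb E\Big[\sum_{N/2<k\le N}\{\min(Y_{1,t-k},x)-\mu\}\Big]^2\le Nx^{(2-\kappa)^+}n^{o(1)}.$$
The volatilities are bounded away from zero. So, up to a negligible term, the sum in (5.14) has order in probability at most
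$$n\lambda_n^2Nx^{(2-\kappa)^+}n^{o(1)}\le n^{-2\epsilon+2\tau+o(1)}\to0.$$

We now compare $\bar\varepsilon$ with $\varepsilon^1$. For $-N<t\le0$,
$$\bar m_t-m_t^1=\sum_{-n<r\le-n+N}\Pi_{t,r}^1\xi_r,\qquad \xi_r=\sum_{r+n\le k\le N}\Psi_k^1(Y_{r-k}-Y_{r-k}^1).$$
Here $\xi_r$ is independent of $\Pi_{t,r}^1$ and $\mathbb E|\xi_r|^s\le C$. By (5.13), $\mathbb E|\bar Y_t-Y_t^1|^s\le CN2^{-n/N}$. Hence $\sum_{-N<t\le0}|\bar Y_t-Y_t^1|\le n^{-1}$ w.h.p.

Given $(\eta_t)_{t\le0}$, the two samples are generated by the same recursion from these two sets of initial values. On the last event their kernels satisfy $H_t^2\le Cn^{-2}$. By Lemma 5.2, their laws are $o(1)$ apart. The triangle inequality completes the proof. $\Box$

### 5.5. Proof of Corollary 3.1

Under $\mathcal H_0$ we have $\mathcal D(\psi)\le\|\psi-\psi^0\|$, so (a) follows from Theorems 3.1 and 3.2. In (b), the test rejects whenever $\psi\in\mathcal C_n$, and Theorem 3.1 applies. In (c), compactness of $\Theta$ gives $\liminf_n\mathcal D(\psi^0)>0$. By Theorem 3.2, w.h.p. every $\psi\in\mathcal C_n$ then has $\mathcal D(\psi)>\rho_n$. The converse follows from $\|P_n^1-P_n^0\|_{TV}\to0$. $\Box$
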